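# Constructing maximal combined model-structures in fixed-parameter time

Claude

*Autonomous unpublished manuscript*

**Summary**
Kim's theorem on model combination asserts that the prime separators of a maximal combined model structure are those of its decomposable marginals. We show that this identity holds exactly when the combined structure is decomposable, which is not automatic, and we strengthen the theorem to a construction. From $m$ marginal graphs on $n$ variables, a maximal combined structure satisfying the identity can be found, or shown not to exist, in time $f(m)n^c$, where $c$ is an absolute constant. Cliques, separators and overlaps may be of any size. Unless P = NP, the function $f$ cannot be a polynomial, and decomposability of the combined structure cannot be dropped even for two marginals.

*Key words and phrases.* prime separator, Markovian subgraph, maximal combined model structure, tree decomposition, fixed-parameter tractability.

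## 1 Introduction

Kim (2004, 2006) asked how the graph of a decomposable model can be recovered from the graphs of several marginal models. His main result [Kim (2004), Theorem 4.7] says that every maximal combined model structure $\mathcal H$ of the marginal graphs $\mathcal G_1,\dots,\mathcal G_m$ satisfies

$$\chi(\mathcal H)=\chi(\mathcal G_1)\cup\dots\cup\chi(\mathcal G_m),\tag{1}$$

where $\chi$ denotes the set of prime separators. The theorem assumes that a decomposable joint graph exists. It gives no test for that assumption and does not say how the separators fit together.

Consider the marginals $[12][23]$ and $[14][34]$. Their prime separators $\{2\}$ and $\{4\}$ can be placed in either order, giving $[12][24][34]$ or $[14][24][23]$. Now take $m$ paths of $k$ edges that share only their two ends. Their separators can be interleaved arbitrarily, so a search that records its position in every marginal faces $k^m$ possibilities. In this example the positions are interchangeable. Our theme is that a similar redundancy is always present: between two given nodes, the ways in which a separator can pass through the marginals have a number of representatives bounded in terms of $m$ alone.

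This leads to the main result, Theorem 3.5. It decides whether a decomposable joint graph exists, and constructs a maximal one, in time $f(m)n^c$ with $c$ independent of $m$.

Kim and Lee (2008) developed (1) into a combination procedure, and Massa and Lauritzen (2010) studied combination at the level of distributions. We know of no earlier fixed-parameter bound for Kim's problem. The closest results concern phylogenetic trees. Bryant and Lagergren (2006) proved that compatibility of $m$ unrooted trees is fixed-parameter tractable, and Baste et al. (2016) gave an explicit algorithm. We adapt their display graph, and our legal sets resemble the legal cuts of Vakati and Fernández-Baca (2013). The tree algorithms depend on the display graph having treewidth bounded in terms of $m$, which fails here because separators may be large.

Two further ideas are borrowed. Recursion on the full components of minimal separators follows Bouchitté and Todinca (2001). Arranging small separators in layers is an idea found in Marx, O'Sullivan and Razgon (2013).

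The paper has 7 sections. Section 2 collects notation and known facts. Section 3 corrects (1) and states the main theorem. Section 4 restates the problem in terms of trees, Section 5 describes the redundancy, and Section 6 gives the construction. Section 7 discusses the limits of the result. Terminology is summarized in Appendix A, and the longest proof is in Appendix B.

## 2 Preliminaries

Graphs are finite and undirected. We write $[C_1]\cdots[C_r]$ for the graph with cliques $C_1,\dots,C_r$, and $\mathcal C(\mathcal G)$ for the set of cliques of $\mathcal G$. The *Markovian subgraph* $\mathcal G_A$ has node set $A$. Two of its nodes are adjacent if they are joined in $\mathcal G$ by a path with no interior node in $A$.

A component $C$ of $\mathcal G-S$ is *full* if $bd(C)=S$. A *prime separator* is a complete set, possibly empty, with at least two full components. For a decomposable graph these are the separators of a perfect sequence of cliques, as in Kim (2004).

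We use four standard facts. For the first two see Blair and Peyton (1993).

**(F1)** A graph is decomposable if and only if it has no chordless cycle of length at least 4. In such a graph, every set with two full components is complete.

**(F2)** A graph is decomposable if and only if it has a tree decomposition with complete bags. The bags can be taken to be the cliques, and the adhesions of this *junction tree* are then the prime separators. There are at most as many cliques as nodes.

**(F3)** In a decomposable graph, if $C$ is connected and $S\subseteq bd(C)$ is complete, then some node of $C$ is adjacent to all of $S$.

To see (F3), take $x_0\in C$ with the most neighbors in $S$, and suppose it is not adjacent to $s\in S$. Let $x_0,\dots,x_k$ be a shortest path in $C$ to a neighbor of $s$. Some $s'\in S$ is adjacent to $x_0$ but not to $x_k$. If $x_j$ is its last neighbor on the path, then the cycle $s',x_j,\dots,x_k,s$ contradicts (F1).

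**(F4)** [Courcelle (1990); Bodlaender (1996)] A monadic second-order sentence $\varphi$ can be decided on a node-labelled graph with $N$ nodes and treewidth $w$ in time $g(\varphi,w)N$, where $g$ is computable. Such sentences may quantify over nodes and sets of nodes, so they can express connectivity.

## 3 Combined model structures

Throughout, $\mathcal G_1,\dots,\mathcal G_m$ are decomposable graphs on nonempty sets $V_1,\dots,V_m$. Put

$$V=\bigcup_iV_i,\qquad n=|V|,\qquad \Sigma=\bigcup_i\chi(\mathcal G_i).$$

*Fixed-parameter time* means time $f(m)n^c$ with $f$ computable and $c$ an absolute constant.

**Definition 3.1** [Kim (2004)]. A graph $\mathcal H$ on $V$ is a *combined model structure* (CMS) if $\mathcal H_{V_i}=\mathcal G_i$ for all $i$. It is *maximal* if adding any edge destroys this property.

Part (i) of the next lemma is essentially Kim's Lemma 4.2 and Theorem 4.7(i).

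**Lemma 3.2.** *(i) Let $S\subseteq A$. The components of $\mathcal H_A-S$ are the nonempty sets $C\cap A$, where $C$ is a component of $\mathcal H-S$. Corresponding components have the same boundary.*

*(ii) Let $x,y$ be nonadjacent in a CMS $\mathcal H$. Then $\mathcal H+xy$ is not a CMS if and only if, for some $i$ and some $S\subseteq V_i$, the nodes $x,y$ lie in distinct full components of $\mathcal H-S$ that both meet $V_i$. Any such $S$ belongs to $\Sigma$.*

**Proof:** A path of $\mathcal H$ between nodes of $A$ shortens to a path of $\mathcal H_A$. A path of $\mathcal H_A$ expands to a walk of $\mathcal H$ whose new nodes are outside $A$. This gives (i).

If $S$ is as in (ii), then $S\in\chi(\mathcal G_i)$ by (i) and (F1), and adding $xy$ merges two components of $\mathcal G_i-S$. Conversely, suppose $\mathcal H+xy$ is not a CMS. Then some nonadjacent nodes $u,v$ of some $\mathcal G_i$ are joined by a path through $xy$ with no interior node in $V_i$. Take for $S$ a minimal subset of $V_i\setminus\{u,v\}$ that separates $u$ from $v$ in $\mathcal H$. □

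We say that such an $S$ *certifies* the pair $x,y$.

**Example 3.3.** The decomposable graph $[1234][135][246]$ has Markovian subgraphs $\mathcal G_1=[134][135]$ and $\mathcal G_2=[234][246]$. Another CMS of this pair is

$$\mathcal H=[1256][23][34][14].$$

The set $\{1,3\}$ certifies the pairs $24,45,46$, and $\{2,4\}$ certifies $13,35,36$. These are all the nonadjacent pairs, so $\mathcal H$ is maximal. However, it has the chordless cycle $1,2,3,4$, and

$$\chi(\mathcal H)=\{\{1,2\}\},\qquad \Sigma=\{\{1,3\},\{2,4\}\}.$$

Thus Theorems 4.4 and 4.7(ii) of Kim (2004) fail as stated. Identity (1) also fails if $\chi$ is read as all clique intersections or as all minimal separators. □

The correct statement follows. Its proof uses the two-pairs of Hayward, Hoàng and Maffray (1989).

**Theorem 3.4.** *A maximal CMS satisfies (1) if and only if it is decomposable. Every decomposable CMS can be enlarged in polynomial time to a decomposable maximal CMS.*

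**Proof:** Starting from a decomposable CMS, add edges one at a time as long as the graph remains a decomposable CMS. Call the result $\mathcal H$. By Lemma 3.2(i) and (F1), $\Sigma\subseteq\chi(\mathcal H)$.

Let $C,C'$ be distinct full components of $\mathcal H-S$. By (F1) and (F3), there are $x\in C$ and $y\in C'$ adjacent to all of $S$. Every path from $x$ to $y$ meets $S$, so $\mathcal H+xy$ has no chordless cycle of length at least 4. Hence it is not a CMS, and some $S'$ certifies $x,y$.

The common neighbors of $x,y$ lie in $S'$, so $S\subseteq S'$. A node of $S'\setminus S$ would give a path from $x$ to $y$ avoiding $S$, so $S'=S$. Therefore $S\in\Sigma$, and $S$ certifies every pair in $C\times C'$. Every nonadjacent pair lies in two full components of some set, so $\mathcal H$ is maximal and satisfies (1).

Conversely, suppose a maximal CMS satisfies (1). Each nonadjacent pair is then separated by a complete set. This is impossible for two nonadjacent nodes of a chordless cycle. □

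The main theorem also allows some edges to be prescribed.

**Theorem 3.5.** *There is a fixed-parameter time algorithm which, given $\mathcal G_1,\dots,\mathcal G_m$ and a set $E_0$ of pairs of variables, either*

*(i) returns a decomposable maximal CMS that contains $E_0$ and satisfies (1), or*

*(ii) reports correctly that no decomposable CMS contains $E_0$.*

The proof is completed in Section 6. Applying the theorem to each single pair gives the following.

**Corollary 3.6.** *The union of all decomposable CMSs can be computed in fixed-parameter time.*

If the true graph is decomposable, this union is the smallest graph that the marginal structures guarantee to contain it.

## 4 Display graph and marked trees

Let $\mathcal F_0$ be the graph on $V$ whose edges are $E_0$ and all pairs inside a member of $\Sigma$. Let $\mathcal F$ join two variables unless some member of $\Sigma$ separates them in $\mathcal F_0$. Then $\mathcal F$ contains $\mathcal F_0$, and $\mathcal F-S$ and $\mathcal F_0-S$ have the same components for $S\in\Sigma$. Every nonadjacent pair of $\mathcal F$ is thus separated by a complete set, so $\mathcal F$ is decomposable.

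The *display graph* $\mathcal D$ is obtained from $\mathcal F$ by adding, for each $i$ and each clique $K$ of $\mathcal G_i$, a *clique node* $K$ of *color* $i$, adjacent to the members of that clique. Let $W_i$ consist of $V_i$ and the clique nodes of color $i$, and let $W=\bigcup_iW_i$. Then $|W|\le(m+1)n$. In Sections 4–6 and Appendix B, adjacency refers to $\mathcal D$ unless stated otherwise. We write

$$Z(X)=bd(X)\cap V.$$

A set is *$i$-small* if its intersection with $W_i$ lies in $cl(K)$ for some clique node $K$ of color $i$. This holds whenever all its two-element subsets are $i$-small. A set is *legal* if it is $i$-small for every $i$. A legal set has at most one clique node of each color.

Consider a rooted tree decomposition of $\mathcal D[cl(U)]$ whose root bag contains $bd(U)$. Write $S_e$ for the set of variables in the adhesion of a link $e$. Let some links with $S_e\in\Sigma$ be *marked*. An *$i$-link* is a marked link with $S_e\subseteq V_i$. Deleting the $i$-links leaves subtrees called *$i$-pieces*. The decomposition is a *marked tree of $U$* if, for all $i$:

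**(M1)** no $i$-link has a clique node of color $i$ in its adhesion;

**(M2)** the union of the bags of each $i$-piece is $i$-small.

The tree *claims* color $i$ if $bd(U)$ has no clique node of that color and the root $i$-piece contains a node of $U\cap W_i$. For a set $I$ of colors, $(U,I)$ is *feasible* if some marked tree of $U$ claims only colors in $I$. A set $\Omega\supseteq bd(U)$ is *good* for $(U,I)$ if it lies in the root bag of such a tree. Contracting an unmarked link preserves (M1), (M2) and the claims.

**Lemma 4.1.** *A decomposable CMS containing $E_0$ exists if and only if $W$ has a marked tree. Such a CMS can be read off the tree in polynomial time.*

**Proof:** Take a tree decomposition of a graph $\mathcal H$ on $V$ with complete bags and all links marked. Two variables of $V_i$ are adjacent in $\mathcal H_{V_i}$ exactly when they occur in a common $i$-piece. Indeed, an $i$-link splitting them gives a separator inside $V_i$. Within a piece, we can join them by choosing a variable outside $V_i$ from each adhesion on the way.

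Given a marked tree of $W$, contract its unmarked links, delete the clique nodes, and make the bags complete. By (M1), the members of a clique of $\mathcal G_i$ occur in a common $i$-piece. By (M2), no nonadjacent pair of $\mathcal G_i$ does. We obtain a decomposable CMS containing $\mathcal F$.

Conversely, Theorem 3.4 gives a decomposable CMS containing $E_0$ and satisfying (1). It contains $\mathcal F_0$, and its nonadjacent pairs are separated by members of $\Sigma$, so it contains $\mathcal F$. Mark all links of its junction tree. The $i$-pieces, restricted to $V_i$, form a tree decomposition of $\mathcal G_i$ with complete bags. Each clique $K$ of $\mathcal G_i$ is therefore the restriction of some piece. Add the node $K$ to every bag of that piece. □

If $x\in W_i$ occurs in a marked tree but not in the root $i$-piece, let $\ell_i(x)$ be the link just above the highest $i$-piece containing $x$. We use two consequences of (M1) and (M2).

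**(L1)** $S_{\ell_i(x)}\cup\{x\}\subseteq cl(K)$ for some clique node $K$ of color $i$ that lies strictly below $\ell_i(x)$.

**(L2)** A pair $x,y$ of nodes of $W_i$ in the tree that is not $i$-small is split by $\ell_i(x)$ or by $\ell_i(y)$.

For (L1), apply (M2) to the highest piece containing $x$, and then apply (M1). For (L2), note that the pieces containing $x$ and those containing $y$ form disjoint subtrees.

**Lemma 4.2.** *Let $bd(U)\subseteq\Omega\subseteq cl(U)$, and partition $U\setminus\Omega$ into pairwise nonadjacent parts $P$. Then $\Omega$ is good for $(U,I)$ if and only if it is legal and there are pairwise disjoint sets $I_P\subseteq I$ such that:*

*(a) each $(P,I_P)$ is feasible;*

*(b) $\Omega\cap W_i\subseteq Z(P)$ for $i\in I_P$;*

*(c) $I$ contains every $i$ for which $\Omega\cap U\cap W_i\ne\emptyset$ and $bd(U)$ has no clique node of color $i$.*

**Proof:** Suppose $\Omega$ is good. Restrict a witnessing tree to $cl(P)$, and unmark each link whose adhesion loses a variable. For $x\in P$, the node $K$ in (L1) is outside $\Omega$ and hence in $P$. So $\ell_i(x)$ stays marked. By (L2) we have a marked tree of $P$, and its root pieces have gained no nodes. Let $I_P$ be its claims.

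Let $i\in I_P$, and let $x\in P\cap W_i$ be in the root $i$-piece. The nodes of $W_i$ in the original root $i$-piece lie in one set $cl(K)$. This set contains $x$, and $K\notin bd(P)$, so $K\in P$. This proves (b), disjointness and $I_P\subseteq I$. Legality and (c) are immediate.

Conversely, attach trees for the parts to a root bag $\Omega$ by unmarked links. Only the root pieces need checking. If $\Omega$ has a clique node $K$ of color $i$, then the parts adjacent to $K$ contribute only nodes of $W_i$ in $cl(K)$, and by (b) the other parts contribute no new nodes of $W_i$. Otherwise at most one part contributes new nodes of $W_i$, and its root piece already contains $\Omega\cap W_i$. Thus (M2) holds. The claims lie in $I$ by (c). □

Given the feasible pairs for all parts, these conditions can be tested in fixed-parameter time. Process the parts in turn and record which sets of colors can have been used.

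Call a connected set $C$ *dominated* if some node of $C$ is adjacent to all of $Z(C)$.

**Lemma 4.3.** *Let $\Omega$ be good for $(U,I)$, with $\Omega\cap V$ complete. Then clique nodes can be added to $\Omega$ so that it remains good and every component of $U\setminus\Omega$ is dominated.*

**Proof:** Add clique nodes as long as the set stays good. Restrict a witnessing tree to each component $C$ as in Lemma 4.2. Unmark all links not of the form $\ell_i(x)$, which is harmless by (L2), and contract the unmarked links. Let $Q$ be the part of $C$ in the resulting root bag. Reassembling the trees and contracting shows that $\Omega\cup Q$ is good. Hence $Q$ consists of variables.

If $Q=\emptyset$, then $C$ lies below a single link at the root. Its adhesion contains $Z(C)$, and (L1) supplies a dominating node.

Suppose $Q\ne\emptyset$. A path that leaves the root bag at a variable and next returns to it at a variable has both ends in one set $S_e\in\Sigma$. It can therefore be replaced by an edge. Consequently $Q$ is connected in $\mathcal F$ and is adjacent to every node of $Z(C)$. Apply (F3). □

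**Lemma 4.4.** *Let $Z(U)$ be complete. A marked tree of $U$ can be replaced by one with the same claims in which the variables of each bag form a set $\hat B\cap cl(U)$ with $\hat B\in\Sigma\cup\mathcal C(\mathcal F)$.*

**Proof:** Contract the unmarked links. Replace each bag, with variable set $B^*$ say, by a junction tree of $\mathcal F[B^*]$ with unmarked links, adding the old bag's clique nodes to every new bag. Attach each old link $e$ to a new bag containing $S_e$. Among the bags replacing the root, choose one containing $Z(U)$ as root.

Let $B$ be a clique of $\mathcal F[B^*]$, and let $\hat B\supseteq B$ be a clique of $\mathcal F$. If some $w\in\hat B\cap cl(U)$ is outside $B$, then $w\notin B^*$. The old link $e$ leading toward $w$ then has $S_e\supseteq B$, so $B=S_e\in\Sigma$. □

## 5 Similar cuts

Until the last paragraph of Section 6, **we assume that $W$ has a marked tree**.

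A *cut problem* consists of:

- a legal set $\Omega$ for which $B=\Omega\cap V$ is complete;
- a set $X$ disjoint from $\Omega$, with $bd(X)\subseteq\Omega$;
- *terminal sets* $A_1,\dots,A_t\subseteq X$, where $1\le t\le m+1$.

A *cut* is an inclusion-minimal set $\mu$ of clique nodes of $X$ such that $\Omega\cup\mu$ is legal and no component of $X\setminus\mu$ meets every terminal set. An *$i$-path* is a path in $\mathcal D-B$ all of whose clique nodes have color $i$.

Put $h=20m^2$, and let $\mu^1,\dots,\mu^{2h}$ be distinct cuts. For $x\in X\setminus\mu^p$, let $c_p(x)$ be the least $l$ such that the component of $x$ in $X\setminus\mu^p$ misses $A_l$. Let $X^\circ$ and $\mu_p$ be obtained from $X$ and $\mu^p$ by deleting the nodes common to all the cuts.

For $1<p<2h$, the *layer* $L_p$ is the union of the components of $X^\circ\setminus(\mu_{p-1}\cup\mu_p\cup\mu_{p+1})$ that are adjacent to $\mu_p$ but not to $\mu_{p-1}$. Put $R_p=\mu_p\cup L_p\cup\mu_{p+1}$.

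The sequence is *homogeneous* if it and its reversal satisfy the following conditions.

**(H1)** For some set $J$ of colors, $\mu_p=\{K_j^p:j\in J\}$, where $K_j^p$ has color $j$ and all these nodes are distinct.

**(H2)** There are $\alpha_j,\beta_j$ with $c_s(K_j^p)=\alpha_j$ for $s<p$ and $c_s(K_j^p)=\beta_j$ for $s>p$.

**(H3)** For all $j,k\in J$ and all $i,l$, the truth of each statement below is independent of $p$.

- $K_j^p$ is joined to $K_j^{p+1}$ by a $j$-path in $R_p$.
- Some node of $W_i\cap L_p$ is the start of no $i$-path that leaves $L_p$.
- The component of $K_j^p$ in $R_p$ contains $K_k^p$.
- That component meets $A_l$.
- That component is adjacent to $B\setminus V_j$.
- That component is adjacent to a clique node of color $i$ outside $X^\circ$.

Two cuts are *similar* if they are the middle terms $\mu^h,\mu^{h+1}$ of a homogeneous sequence. This relation is symmetric.

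**Lemma 5.1.** *There is a computable $r(m)$ such that any $r(m)$ cuts of a cut problem include two similar ones. In fixed-parameter time one can test similarity, and list fewer than $r(m)$ cuts so that every cut is equal or similar to a listed one.*

*For terminal sets $\{a\},\{b\}$, the same holds within the family of cuts that avoid $a,b$ and leave the components of both $a$ and $b$ meeting each of at most $m+1$ given sets.*

**Proof:** Conditions (H1) and (H2) concern pairs of cuts, and (H3) concerns triples. In each case the number of possible patterns is bounded in terms of $m$. Applying Ramsey's theorem to pairs and then to triples gives $r(m)$.

In $\mathcal D[X]$, contract each component of $\mathcal F-B$. By Lemma 4.4 with $U=W$, the graph $\mathcal D$ has a tree decomposition whose bags consist of a complete set of variables and at most $m$ clique nodes. So the contracted graph has treewidth at most $m$.

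Label its nodes to record their colors, the sets $V_i$, terminal sets and given sets that they meet, and their adjacency to each $B\setminus V_j$ and to each clique node of $\Omega$. Also label the clique nodes $K$ for which $\Omega\cup\{K\}$ is legal. Being a cut, belonging to the stated family, and being similar are then expressed by monadic second-order formulas that depend only on $m$.

Use (F4) to ask whether there is a cut in the family that is neither equal nor similar to any cut listed so far. If so, find one by fixing its nodes one at a time, and list it. This succeeds fewer than $r(m)$ times. □

We call the listed cuts *representatives*. The next theorem shows that nothing is lost by using only them.

**Theorem 5.2.** *Let $\mu$ and $\mu'$ be similar cuts.*

*(i) Suppose $bd(U)\subseteq\Omega\subseteq cl(U)$ and $X=U\setminus\Omega$. If $\Omega\cup\mu$ is good for $(U,I)$, then so is $\Omega\cup\mu'$.*

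*(ii) Suppose $\Omega=B$, $X=W\setminus B$, the terminal sets are $\{a\},\{b\}$, and both cuts avoid $a,b$. Let $U,U'$ be the components of $a$ in $X\setminus\mu$ and $X\setminus\mu'$. Then $Z(U)=Z(U')$, and $(U,I)$ is feasible if and only if $(U',I)$ is.*

**Proof:** See Appendix B.

## 6 Construction of a maximal combined model structure

A connected set $U$ is *tight* if $bd(U)$ is legal, $Z(U)$ is complete, and $bd(U)$ is empty or has a full component other than $U$.

Let $B\subseteq V$ be complete. A *$B$-block* is a connected set $U\subseteq W\setminus B$ such that $Z(U)\subseteq B$, the set $B\cup bd(U)$ is legal, and either

- $bd(U)\subseteq B$, or
- another component of $\mathcal D-(B\cup bd(U))$ is adjacent to every clique node of $bd(U)$.

Every tight set $U$ is a $Z(U)$-block. A block of the first kind is determined by $B$ and a node $a\in U$. For the second kind, take $a\in U$ and $b$ in the other component. Then $bd(U)\setminus B$ is a cut as in Theorem 5.2(ii).

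For a family $\mathcal B$ of complete sets of variables, put

$$\mathcal B^+=\{Z(U):U\text{ is a }B\text{-block for some }B\in\mathcal B\}.$$

By Lemma 5.1 and Theorem 5.2(ii),

$$|\mathcal B^+|\le r(m)\,|W|^2\,|\mathcal B|.\tag{2}$$

We also use the following observation, which is immediate from the definitions.

**(O)** If $O$ is a $B$-block, then each component of $\mathcal D-cl(O)$ is tight and is a $Z(O)$-block.

Let $\mathcal B_0$ consist of $\emptyset$, the members of $\Sigma\cup\mathcal C(\mathcal F)$, and their pairwise intersections. Put

$$\mathcal B_1=\mathcal B_0\cup\{bd(\{x\})\cap\hat B:x\in W,\ \hat B\in\mathcal B_0\},\qquad \mathcal Z=\mathcal B_1^+\cup\mathcal B_1^{++}.$$

By (2), the size of $\mathcal Z$ is at most a function of $m$ times a fixed power of $n$.

Suppose $Z(U)\in\Sigma$, and no clique node of $bd(U)$ has a color $i$ with $Z(U)\subseteq V_i$. Then we can put a new root $bd(U)$ above any marked tree of $U$, joined to it by a marked link. This removes every claim $i$ with $Z(U)\subseteq V_i$. In this situation let $\bar I=I\cup\{i:Z(U)\subseteq V_i\}$, and otherwise let $\bar I=I$. Thus $(U,I)$ is feasible if and only if $(U,\bar I)$ is.

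**Theorem 6.1.** *For a tight set $U$, one can compute in fixed-parameter time a list of sets $\Omega$, with $bd(U)\subseteq\Omega\subseteq cl(U)$, such that:*

*(i) every component $C$ of $U\setminus\Omega$ is tight, is a proper subset of $U$, and has $Z(C)\in\mathcal Z$;*

*(ii) $(U,I)$ is feasible if and only if some listed set is good for $(U,\bar I)$.*

**Proof:** Write $Z=Z(U)$. Consider the set of nodes of $U$ adjacent to all of $Z$ and, for each clique node of $bd(U)$, the set of its neighbors in $U$. Call a connected subset of $U$ *heavy* if it meets all these sets. The boundary of a heavy set contains $bd(U)$.

The "if" part of (ii) was shown above. Suppose $(U,I)$ is feasible, and take a tree as in Lemma 4.4.

Every bag containing $bd(U)$ is good for $(U,\bar I)$. To see this, move the root to that bag, and suppose a color $i\notin I$ becomes claimed. Then an $i$-link has been crossed, and the first one, $e$, has $bd(U)$ in its adhesion. Since $i$ was not claimed before, $S_e=Z$. By (M1), $i\in\bar I$.

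Next we find a good set $\Omega^*$ such that $U\setminus\Omega^*$ has either no heavy component or at least two. If no bag containing $bd(U)$ has this property, let each such bag choose the incident link leading to its unique heavy component. The adhesion of that link contains $bd(U)$. Some link is therefore chosen from both ends, and we take its adhesion as $\Omega^*$.

In either case $\Omega^*\cap V=\hat B\cap cl(U)$ for some $\hat B\in\mathcal B_0$. The algorithm tries every $\hat B\in\mathcal B_0$ that contains $Z$ and for which

$$\Omega_0=bd(U)\cup B,\qquad B=\hat B\cap cl(U),$$

is legal. For each one it runs both constructions below. The cut problem at a set $\Omega$ always has $X=U\setminus\Omega$.

*Two heavy components.* For each pair $a,b\in U\setminus\Omega_0$, list representatives of the cuts at $\Omega_0$ for $\{a\},\{b\}$ that avoid $a,b$ and leave their two components heavy. Name these components $C_1,C_2$ so that $|Z(C_2)|\le|Z(C_1)|$, and output $bd(C_2)$.

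If $\Omega^*$ leaves two heavy components, it contains such a cut for a suitable pair. Theorem 5.2(i) then shows that one of the outputs is good.

We check (i). If $\hat B$ meets $U$, then $B=\hat B$. Otherwise $B=Z=bd(\{x\})\cap\hat B$, where $x\in C_2$ is adjacent to all of $Z$. So $B\in\mathcal B_1$. Both $C_1$ and $C_2$ are adjacent to every node of the cut and to every clique node of $bd(U)$. Hence $C_2$ is a $B$-block.

The set $C_2$ is also tight. Indeed, either $Z(C_1)=Z(C_2)$, or $C_1$ has a neighbor in $B\setminus Z(C_2)$, and this neighbor is adjacent to all of $Z(C_2)$. The other components of $U\setminus bd(C_2)$ are covered by (O). There are at least two components, so all are proper subsets of $U$.

*No heavy component.* Take as terminal sets the sets that define heaviness, restricted to $U\setminus\Omega_0$. Branch over the representatives $\mu$, putting $\Omega=\Omega_0\cup\mu$. If $\Omega^*$ leaves no heavy component, then one branch is good by Theorem 5.2(i).

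While some component $C$ of $U\setminus\Omega$ is not dominated, choose $a\in C$ with the most neighbors in $B$. Choose $b\in C$ having a neighbor in $B$ that is not adjacent to $a$. Branch over the representatives at $\Omega$ for $\{a\},\{b\}$, adding the cut to $\Omega$.

After further clique nodes are deleted from $C$, no dominated component can contain both $a$ and $b$, by the choice of $a$. So Lemma 4.3 and Theorem 5.2(i) show that a good branch has a good continuation. Each round adds a clique node to a legal set, so there are at most $m$ rounds.

At the end of a completed branch, each component $C$ is dominated and is not heavy. Hence

$$bd(U)\not\subseteq bd(C).\tag{3}$$

If no component remains, output $\Omega$. Otherwise $bd(U)\ne\emptyset$ by (3), so $bd(U)$ has a full component $O\ne U$. Let $O_C$ be the component of $\mathcal D-bd(C)$ containing $O$. Let $P_C$ be the component of $\mathcal D-cl(O_C)$ containing $C$.

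Since $C$ is dominated, $Z(C)\in\mathcal B_1$. Also $O_C$ is a $Z(C)$-block. By (O), $P_C$ is tight and $Z(P_C)\in\mathcal Z$. We have $bd(U)\subseteq cl(O_C)$, and by (3) some node of $bd(U)$ lies in $O_C$. So $P_C$ is a proper subset of $U$.

Any two of the sets $P_C,P_{C'}$ are nested, or are disjoint and nonadjacent:

- If $C'\subseteq O_C$, then $bd(P_{C'})\subseteq bd(C')\subseteq cl(O_C)$. So the connected set $P_C$ avoids $bd(P_{C'})$.
- Otherwise $C'$ lies in another component of $\mathcal D-bd(C)$. Then $O_C\subseteq O_{C'}$, so $P_{C'}$ lies in one component of $\mathcal D-cl(O_C)$.

Output $cl(U)\setminus\bigcup_CP_C$. This set lies between $bd(U)$ and $\Omega$, so it is good if $\Omega$ is. The components it leaves in $U$ are the maximal sets $P_C$. This proves (i). □

**Proof of Theorem 3.5:** To *evaluate* a tight set $U$ is to find all $I$ for which $(U,I)$ is feasible. We compute the list of Theorem 6.1, evaluate the components recursively, and apply Lemma 4.2.

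Results are stored. Regard $U$ as a $Z(U)$-block, choose nodes $a,b$ as at the start of this section, and use the key $(Z(U),a,b,|U|)$. Omit $b$ for a block of the first kind. Before evaluating $U$, look under its key for a set whose cut is equal or similar to that of $U$. If there is one, reuse its result, as Theorem 5.2(ii) permits.

Unfinished calls concern strictly larger sets, so they have other keys. The sets actually evaluated under one key therefore have distinct, pairwise dissimilar cuts, and there are fewer than $r(m)$ of them. There are $O(|\mathcal Z||W|^3)$ keys. All evaluations together thus take fixed-parameter time.

The components of $\mathcal D$ are tight. Evaluate them, and apply Lemma 4.2 with $U=W$, $\Omega=\emptyset$ and $I=\{1,\dots,m\}$. Then build a marked tree from the top down. At a feasible pair $(U,I)$, compute the list for $U$ itself, evaluate its components, choose a good set and the sets $I_P$, and continue with the components. The sets visited are distinct, and any two are nested or disjoint, so there are at most $2|W|$ of them. Lemma 4.1 and Theorem 3.4 turn the tree into the required maximal CMS.

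Finally, drop the assumption that $W$ has a marked tree. Run the procedure for the computable time bound just established, and check its output directly. If it returns no decomposable maximal CMS containing $E_0$, then the assumption is false, and Lemma 4.1 gives (ii). □

## 7 Further discussion and conclusion

Theorem 3.5 includes the fixed-parameter tractability result of Bryant and Lagergren (2006). Replace each phylogenetic tree by its line graph, naming pendant edges by their taxa and internal edges by new variables. The prime separators are then the single internal edges. In a junction tree of a decomposable maximal CMS, each taxon lies in one bag and each input split is displayed by a link. Conversely, a supertree can be subdivided so that each input split has its own edge. Putting the corresponding variable at both ends of that edge and contracting all other edges gives a tree decomposition of a decomposable CMS.

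Two natural strengthenings of Theorem 3.5 are impossible unless P = NP.

**Theorem 7.1.** *(i) When $m$ is part of the input, the existence of a decomposable CMS is NP-complete, even if every marginal is a path on three nodes.*

*(ii) The existence of a CMS, not required to be decomposable, is NP-complete for two decomposable marginals.*

**Proof:** Both problems are in NP.

(i) It is NP-complete to decide whether a set $Q$ has a linear order placing $b$ between $a$ and $c$ for each of a list of triples $(a,b,c)$ [Opatrny (1979)]. Use the marginal $[ab][bc]$ for each triple. Add new variables $s,t$ and the marginal $[sx][xt]$ for each $x\in Q$. A suitable order gives a path from $s$ to $t$ that is a CMS. Conversely, by Lemma 3.2(i), any CMS has a path from $s$ to $t$. This path contains all of $Q$ and places each $b$ between its $a$ and $c$.

(ii) It is NP-complete to decide whether a set $Q$ has a partition $Q^1,Q^2$ such that each of the given subsets $F_1,\dots,F_k$ meets both parts [Garey and Johnson (1979), problem SP4]. We may assume $k\ge2$. Introduce new sets of variables

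$$U^a=\{u_1^a,\dots,u_k^a\}\quad(a=1,2),\qquad S=\{w_0\}\cup\{w_l^a:1\le l\le k,\ a=1,2\}.$$

Let $\mathcal G_1=[S\cup U^1][S\cup U^2]$. In $\mathcal G_2$, on $Q\cup U^1\cup U^2$, make $Q$ complete and give $u_l^a$ the neighborhood $F_l$. Both graphs are decomposable.

Given a suitable partition, make each $Q^a$ complete and join $w_0$ to all of $Q$. Join $u_l^a$ to $F_l\cap Q^a$, and join $w_l^a$ to $F_l\cup\{u_l^a\}$. The components outside $V_1$ have boundaries $S\cup U^a$. Those outside $V_2$ have boundaries $Q$ and $F_l\cup\{u_l^a\}$. So this graph is a CMS.

Conversely, in any CMS $\mathcal H$, the sets $U^1,U^2$ lie in distinct components $C^1,C^2$ of $\mathcal H-S$. Each $u_l^a$ has a neighbor in $C^a$, and by the form of $\mathcal G_2$ this neighbor is in $F_l$. Hence $Q\cap C^1$ and $Q\setminus C^1$ form a suitable partition. □

Thus the prime separators can always be assembled, when a decomposable joint graph exists, at a cost whose degree in the number of variables does not depend on the number of marginals. Our function $f$ comes from Ramsey's theorem and (F4), and is far too large for practical use. For phylogenetic trees, Baste et al. (2016) obtain $2^{O(m^2)}$. We leave open whether a comparable bound holds for decomposable models.

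## Appendix A: Graphical terminology

A set is *complete* if its nodes are pairwise adjacent, and a *clique* is a maximal complete set. The *boundary* $bd(X)$ consists of the nodes outside $X$ with a neighbor in $X$, and $cl(X)=X\cup bd(X)$. We write $\mathcal G[X]$ for the induced subgraph. Connectedness and components of a set refer to this subgraph. Two sets are *adjacent* if an edge joins them.

A *tree decomposition* is a tree of node sets, called *bags*, such that each edge lies in a bag and the bags containing any one node form a nonempty subtree. Every complete set lies in a bag. The *treewidth* is the least possible maximum bag size, minus one.

Edges of the tree are called *links*. The *adhesion* of a link is the intersection of its two bags. A node outside the adhesion lies *strictly* on one side of the link, and so does any connected set that avoids the adhesion. A link *splits* two nodes if they lie strictly on opposite sides.

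## Appendix B: Proof of Theorem 5.2

Fix a homogeneous sequence with $\mu^h=\mu$ and $\mu^{h+1}=\mu'$. Let $T^*$ be a marked tree of $W$ with its unmarked links contracted, rooted at a bag containing $B$.

**Step 1: the layers lie in a row.** Call the nodes $K_j^p$ *moving*. If a path in $X^\circ$ joins $K_j^p$ to $K_k^q$ and has no moving node in its interior, then

$$c_s(K_j^p)=c_s(K_k^q)\qquad\text{for }s\ne p,q.\tag{4}$$

Fix $j\in J$ and $1<p<2h$. By minimality of $\mu^p$, some path in $X$ from $K_j^p$ to $A_{\beta_j}$ avoids the rest of $\mu^p$. It meets $\mu_{2h}$, because $c_{2h}(K_j^p)=\beta_j$. Let $K_k^q$ be its first moving node after the start. The rest of the path shows that $c_p(K_k^q)\ne\beta_j$.

If $q<p$, then (4) with $s=2h$ gives $c_p(K_k^q)=\beta_k=\beta_j$, a contradiction. So $q>p$, and (4) with $s=1$ gives $\alpha_j=\alpha_k=c_p(K_k^q)$. Thus $\alpha_j\ne\beta_j$ for every $j\in J$.

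Now take any path as in (4) with $q>p+1$. Then $s=p+1$ gives $\beta_j=\alpha_k$. If $p>1$, then also $\alpha_j=\alpha_k$, and if $q<2h$, then also $\beta_j=\beta_k$. Both are impossible, so $p=1$ and $q=2h$.

It follows that the layers are pairwise disjoint and nonadjacent, and contain no moving nodes. The moving neighbors of $L_p$ lie in $\mu_p\cup\mu_{p+1}$. For $2<p<2h$, the neighbors of $\mu_p$ outside $B$ lie in $L_{p-1}\cup L_p$. Every node of $R_p$ is joined within $R_p$ to $\mu_{p+1}$.

**Step 2: paths of one color.** Let $\Lambda$ consist, for each color $k$, of the clique node of color $k$ in the root $k$-piece of $T^*$, if there is one. Then $|\Lambda|\le m$.

If a link $e$ of $T^*$ has $S_e\subseteq B$, then its adhesion lies in $B\cup\Lambda$. Indeed, a clique node of color $k$ in the adhesion forces $S_e\not\subseteq V_k$. Every link between $e$ and the root has $S_e$ in its adhesion, so none of them is a $k$-link.

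Suppose $x,y\in W_i$ are joined by a path avoiding $B\cup\Lambda$. Then every $i$-link splitting them has a variable outside $B$ in its adhesion. Choose one from each such link, in order. Consecutive nodes of the resulting sequence from $x$ to $y$ lie in a common $i$-piece. By (M2), $x$ and $y$ are therefore joined by an $i$-path.

At most $2m$ of the sets $R_p$ meet $\Lambda$. So there are $m+1$ consecutive ones, with $p>2$, that miss it. By Step 1 their union has at most $m$ components. Among any $m+1$ nodes of $W_i$ in this union, two are thus joined by an $i$-path.

Apply this to the nodes $K_j^p$. A $j$-path from $K_j^p$ can leave $L_{p-1}\cup\{K_j^p\}\cup L_p$ only through $K_j^{p-1}$ or $K_j^{p+1}$. Hence the first statement of (H3) holds for some $p$, and so for all $p$. The second statement of (H3) must be false, since otherwise we could choose one such node from each of the $m+1$ layers.

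The components of $R_p$ now partition $J$ into classes that do not depend on $p$. The nodes and layer parts belonging to one class form a *tube*. In Steps 3 and 4 we fix a tube and let $J,\mu_p,L_p,R_p$ refer to it alone.

Let $Y$ be the set of clique nodes outside $X^\circ$ adjacent to $R_p$. By (H3) and legality, $Y$ is independent of $p$. Call the colors in $\mu_p\cup Y$ the *tube colors*. We have proved:

**(T1)** $R_p$ is connected, $bd(L_p)\setminus B=\mu_p\cup\mu_{p+1}\cup Y$, and, for $p>2$, $bd(\mu_p)\setminus B\subseteq L_{p-1}\cup L_p$.

**(T2)** For a tube color $i$, the nodes of $W_i$ in $R_p\cup Y$ are joined by $i$-paths within $R_p\cup Y$. For any other color $i$, we have $R_p\cap W_i=\emptyset$.

**Step 3: a link that crosses the tube.** Put $d=2m$. Consider any marked tree containing $R_{s-d},\dots,R_{s+d}$. For $k\in J$ and $|t-s|\le d$, choose a $k$-link $e_k^t$ that splits $K_k^t$ and $K_k^{t+1}$.

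By (T2) and (M1), the adhesion of $e_k^t$ contains a variable of $L_t$. Its variables form a complete set, so they lie in $L_t\cup B$. Every $k$-path in the decomposed graph that avoids $L_t$ therefore lies strictly on one side of $e_k^t$.

Fix $j\in J$ and let $e=e_j^s$. Its adhesion has at most $m-1$ clique nodes, and each lies in at most two of the sets $R_t$. So it misses some $R_{s'}$ and $R_{s''}$ with

$$s-d\le s'<s<s''\le s+d.$$

These sets contain $K_j^{s'}$ and $K_j^{s''}$, so they lie strictly on opposite sides of $e$. Call these sides *early* and *late*.

For $k\in J$, the link $e_k^{s'}$ is on the early side of $e$. The side of $e_k^{s'}$ containing $K_k^{s'+1}$ also contains $K_k^{s''}$, and hence contains $e$. So its other side lies within the early side of $e$. The symmetric statement holds for $e_k^{s''}$. Within any stretch of the tube that includes $R_{s-d},\dots,R_{s+d}$ and is contained in the tree, we conclude:

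**(C)** For $r<s-d$, the set $\mu_r$ and its neighbors outside $B$ lie strictly on the early side of $e$. For $r>s+d$, the set $\mu_r$ lies strictly on the late side.

Apply this construction in $T^*$ with $s=h$. One of $R_{s'},R_{s''}$ is strictly below $e$, so its neighbors in $B$ lie in $S_e\subseteq V_j$. By (H3), $bd(R_p)\cap B\subseteq V_j$ for all $p$. By legality, $K_j^p$ is adjacent to all of $B\cap V_j$. Hence:

**(T3)** There is a set $Z_0$ with $bd(R_p)\cap B=B\cap V_j=Z_0$ for all $p$ and all $j\in J$.

We call $e$ a *crossing link at $s$*. Since $Y\cup Z_0$ has neighbors on both sides, it lies in the adhesion of $e$. Moreover $S_e\subseteq L_s\cup Z_0$.

**Step 4: shifting a boundary.** Let $P_h\subseteq W\setminus B$ satisfy $Z(P_h)\subseteq B$. Suppose it contains the *left tail*

$$\mu_2\cup L_2\cup\dots\cup\mu_{h-1}\cup L_{h-1}$$

and avoids $Y$ and the rest of the tube. Put $P_{h+1}=P_h\cup\mu_h\cup L_h$. By (T1) and (T3), the two boundaries differ only in that $\mu_{h+1}$ replaces $\mu_h$.

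We show that $P_h$ and $P_{h+1}$ are feasible for the same sets $I$. Let $\{p,p'\}=\{h,h+1\}$, and let $T$ be a marked tree of $P_p$. Put

$$q=h-2d-2,\qquad M_r=L_q\cup\mu_{q+1}\cup\dots\cup\mu_{r-1}\cup L_{r-1},\qquad P_q=P_p\setminus(\mu_q\cup M_p).$$

We remove $M_p$ from $T$ and insert $M_{p'}$, arranged as in $T^*$. All indices used below lie between $h-4d-4$ and $h+2d+3$, so they are within the tube.

*(a) Removal.* For $k\in J$, take a $k$-path from $K_k^q$ to $K_k^p$ through $M_p$. Add $K_k^q$ to every bag that meets this path. Then delete $M_p\cup\mu_p$, and unmark the links whose adhesions lose a variable. Call the result $T_1$. Its root contains $bd(P_q)$.

A surviving $k$-link misses the chosen $k$-path, so it has $K_k^q$ strictly above it. Thus (M1) holds. For $x\in P_q$, the node $K$ in (L1) lies in $P_q$ unless it belongs to $\mu_q$. So $\ell_i(x)$ survives unless $i\in J$ and $x\in cl(K_i^q)$. For $i\notin J$, this gives (M2) by (L2), and no new claim arises.

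Let $i\in J$. A remaining node of $W_i$ in the old root $i$-piece lies in $cl(K_i^p)$, and hence in $Z_0\subseteq cl(K_i^q)$. So $\ell_i(y)$ exists and survives for every remaining $y\in W_i\setminus cl(K_i^q)$.

Take a remaining pair $x,y\in W_i$ that is not $i$-small. If neither node is in $cl(K_i^q)$, then (L2) applies. Otherwise, say $x\in cl(K_i^q)$ and $y\notin cl(K_i^q)$. Then $x$ is outside the adhesion of $\ell_i(y)$ by (L1) and (M1). So $x$, like $K_i^q$, is strictly above that link, and the pair is split. Thus $T_1$ is a marked tree of $P_q$ with no new claims.

Let $e$ be a crossing link of $T$ at $h-d-1$. By (C), the root is on its late side. In $T_1$ the link is unmarked. Its adhesion $A$ contains $\mu_q\cup Y$ and satisfies $A\cap V=Z_0$. All remaining neighbors of $\mu_q$ outside $Z_0$ lie strictly below $e$.

*(b) The inserted part.* Write $M=M_{p'}$, so that $bd(M)=\mu_q\cup\mu_{p'}\cup Y\cup Z_0$. In $T^*$ take crossing links at $q-d-1$ and $h+d+2$. Let $t^-$ be an end bag of the first and $t^+$ an end bag of the second.

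By (C), for each $k\in J$ a $k$-path running left along the tube from $K_k^q$ reaches a node of $t^-$. Add $K_k^q$ to every bag meeting this path. Likewise extend $K_k^{p'}$ to $t^+$ along a $k$-path running right. Restrict the tree to $cl(M)$, and keep a link marked only if its adhesion has a variable of $M$. Call the result $T_2$. Then

$$t^-\supseteq\mu_q\cup Y\cup Z_0,\qquad t^+\supseteq\mu_{p'}\cup Y\cup Z_0.$$

The variables of a link that stays marked lie in $M\cup Z_0$, so none is lost. If it is a $k$-link, it misses both $k$-paths. So (M1) holds, and the link still splits the same pairs of $W_k\cap cl(M)$.

For (M2), let a pair $x,y\in W_i\cap cl(M)$ fail to be $i$-small. Since $B$ is legal, $i$ is a tube color. Take an $i$-link of $T^*$ that splits the pair. If one of the two nodes is in $Z_0$, replace it by the clique node of color $i$ in $\mu_q\cup Y$. That node is adjacent to it and is outside the adhesion, so it is on the same side. By (T2), the two nodes are now joined by an $i$-path whose variables lie in $M$. Hence the adhesion has a variable of $M$, and the link stays marked. Thus $T_2$ satisfies (M2).

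*(c) Insertion.* Delete $e$ from $T_1$. In the upper part rename each $K_k^q$ as $K_k^{p'}$. Join the upper end of $e$ to $t^+$, and the lower end to $t^-$, by unmarked links. Add $A\setminus\mu_q$ to every bag on the path from $t^+$ to $t^-$.

By the properties of $e$, this is a tree decomposition of $\mathcal D[cl(P_{p'})]$ with $bd(P_{p'})$ in its root. The nodes newly added to $T_2$ are clique nodes whose colors are not tube colors.

If $i$ is not a tube color, then $T_2$ has no $i$-link, and its nodes of $W_i$ lie in $A$. So (M1), (M2) and the claim for $i$ are as in $T_1$.

If $i$ is the color of some $K\in Y$, then all the $i$-pieces joined by the new links contain $K$. Their union is therefore $i$-small.

If $i\in J$, then $t^-$ and $t^+$ lie in different $i$-pieces of $T_2$. The two pieces joined at the lower end have their nodes of $W_i$ in $cl(K_i^q)$. At the upper end, the piece from $T_1$ has its nodes of $W_i$ in $Z_0\cup\{K_i^{p'}\}$, and the piece from $T_2$ has them in $cl(K_i^{p'})$. Both unions are $i$-small.

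For tube colors, (M1) is unaffected, and they cannot be claimed because they occur in the boundary. We have thus obtained a marked tree of $P_{p'}$ with no new claims.

Steps 3 and 4 apply equally to the tube read from right to left, since (T1)–(T3) are symmetric.

**Step 5: conclusion.** In each tube, both the left tail and the *right tail* $\mu_{h+1}\cup L_{h+1}\cup\cdots$ are connected. They lie in different components of $X\setminus\mu^h$, because $c_h$ takes the values $\beta_j\ne\alpha_j$ on them.

For (i), partition $X\setminus\mu^h$ into its components. Merge any component lying inside the layer $L_h$ of a tube with the component containing that tube's right tail. Now treat the tubes one at a time. Add $\mu_h\cup L_h$ to the part containing the left tail, and remove $L_h\cup\mu_{h+1}$ from the part containing the right tail.

By Step 4 and its mirror image, each part $P$ keeps $Z(P)$ and its feasible sets of colors. The set left between the parts stays legal, with the same variables and the same colors of clique nodes. So the conditions of Lemma 4.2 are preserved. After the last tube that set is $\Omega\cup\mu'$, which proves (i).

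For (ii), the node $a$ lies in no tube, since otherwise (H3) would put it in every $R_p$. By minimality, $U$ is adjacent to every node of $\mu$. It therefore contains exactly one tail of each tube. If this is the left tail, add $\mu_h\cup L_h$. If it is the right tail, use the layers of the reversed sequence, and remove $\mu_{h+1}$ together with the layer between $\mu_{h+1}$ and $\mu_h$.

By Step 4, each operation preserves $Z(\cdot)$ and feasibility. It also preserves connectedness: an added piece is joined to the tail, and a removed piece is attached to the rest of the set only through the connected tail that remains. The final set contains $a$, avoids $B\cup\mu'$, and has its boundary in $B\cup\mu'$. Hence it is $U'$. □

## References

Baste, J., Paul, C., Sau, I. and Scornavacca, C. (2016). Efficient FPT algorithms for (strict) compatibility of unrooted phylogenetic trees, arXiv:1604.03008.

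Blair, J.R.S. and Peyton, B. (1993). An introduction to chordal graphs and clique trees, in *Graph Theory and Sparse Matrix Computation*, Springer, 1-29.

Bodlaender, H.L. (1996). A linear-time algorithm for finding tree-decompositions of small treewidth, *SIAM Journal on Computing*, **25**, 1305-1317.

Bouchitté, V. and Todinca, I. (2001). Treewidth and minimum fill-in: grouping the minimal separators, *SIAM Journal on Computing*, **31**, 212-232.

Bryant, D. and Lagergren, J. (2006). Compatibility of unrooted phylogenetic trees is FPT, *Theoretical Computer Science*, **351**, 296-302.

Courcelle, B. (1990). The monadic second-order logic of graphs I: Recognizable sets of finite graphs, *Information and Computation*, **85**, 12-75.

Garey, M.R. and Johnson, D.S. (1979). *Computers and Intractability*, San Francisco: Freeman.

Hayward, R., Hoàng, C. and Maffray, F. (1989). Optimizing weakly triangulated graphs, *Graphs and Combinatorics*, **5**, 339-349.

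Kim, S.-H. (2004). Combining decomposable model-structures, Research Report 04-15, Division of Applied Mathematics, KAIST.

Kim, S.-H. (2006). Properties of Markovian subgraphs of a decomposable graph, in *MICAI 2006: Advances in Artificial Intelligence*, Springer.

Kim, S.-H. and Lee, S. (2008). Markovian combination of decomposable model structures: MCMoSt, talk at the LMS Durham Symposium on Mathematical Aspects of Graphical Models.

Marx, D., O'Sullivan, B. and Razgon, I. (2013). Finding small separators in linear time via treewidth reduction, *ACM Transactions on Algorithms*, **9**(4), article 30.

Massa, M.S. and Lauritzen, S.L. (2010). Combining statistical models, *Contemporary Mathematics*, **516**, 239-259.

Opatrny, J. (1979). Total ordering problem, *SIAM Journal on Computing*, **8**, 111-114.

Vakati, S. and Fernández-Baca, D. (2013). Characterizing compatibility and agreement of unrooted trees via cuts in graphs, arXiv:1307.7828.
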